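# Distinct Effects Do Not Suffice for Sample-Efficient Learning of Additive Object-Oriented MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When one rule at a time changes an attribute of a deterministic Object-Oriented MDP, $k$ rules with distinct effects over $n$ terms can be learned from $O(nk)$ samples, not counting failed actions. We ask whether this guarantee survives when several rules fire together and their increments add. To exclude hidden failures, we require the rules to form groups in which exactly one rule fires. We also require the effects to satisfy no nontrivial integer relation with coefficients at most $L$ in absolute value. Already for $L=1$, different sets of rules produce different changes. For fixed $\varepsilon>0$ and large $k$, we prove that if $L\le k^{1/8-\varepsilon}$ and $n\ge k$, then for suitably chosen terms every KWIK learner needs $2^{k^{\varepsilon/2}}$ samples. If $L\ge k^{1/2+\varepsilon}$, a computationally unrestricted learner needs only $O(nk/\varepsilon)$. Both bounds carry over to episodic exploration.

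## 1. Introduction

A compact transition model helps a reinforcement-learning agent only if the agent can tell, after little experience, which of its predictions to trust. The KWIK ("knows what it knows") framework measures this ability by counting how often a learner must answer "I don't know" (Li et al., 2008). Rules with conjunctive conditions are hard in this framework, because a long condition can act as a combination lock.

Diuk et al. (2008) found a way around this obstacle for Object-Oriented MDPs (OO-MDPs). If no two rules share an effect, the observed change identifies the rule that fired. Their algorithm, *DOORMAX*, uses this fact to learn $k$ rules of one effect type over $n$ terms from $O(nk)$ samples, however long the conditions are. Samples in which the action has no effect are not counted.

The OO-MDP transition cycle applies an effect for every condition that holds, but the analysis of *DOORMAX* treats the change in an attribute as a single effect. In this paper, we let several arithmetic effects act on the same attribute. The natural replacement for distinct effects is that all subset sums of the effects be distinct, so that the observed change still determines which rules fired. We show that this assumption is insufficient, even when nothing ever fails. Learning remains exponentially hard if sums are distinct when each effect may be used up to $k^{1/8-\varepsilon}$ times. If they are distinct for multiplicities up to $k^{1/2+\varepsilon}$, and the rules form groups in which exactly one fires, the $O(nk)$ bound returns.

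Earlier methods do not give a polynomial bound for this problem. Conditions of at most $M$ literals can be handled at a cost of $n^{O(M)}$ (Strehl et al., 2007; Li et al., 2008). Walsh et al. (2009) learn sums of local functions whose scopes are known, and Marom and Rosman (2018) extend object-oriented learning to a richer language of terms. Sparse sums have also been studied with more favorable access to data. Kocaoglu et al. (2014) learn sums of $k$ parities with distinct subset sums from uniform examples in time $\mathrm{poly}(n,2^k)$, and Erginbas et al. (2026) learn sums of conjunctions using queries. We know of no earlier superpolynomial lower bound, or polynomial upper bound, for the KWIK problem studied here.

Our main construction borrows the use of power sums of one-hot tables from recent hardness proofs for lattice problems (OpenAI, 2026; Hair & Sahai, 2026; see also Bennett & Peikert, 2023). Those proofs can impose congruences directly. An additive model offers only exact linear identities among Boolean features, and we obtain these by making the carries in the Chinese remainder theorem constant on a tree of integers. The upper bound uses the pigeonhole method of Beck (1981).

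## 2. Notation

We fix one action and one integer attribute. A *term* is a Boolean function of the state, and a *literal* is a term or its negation. The $n$ terms map each state to a vector in $\{0,1\}^n$. The set $X$ of vectors that occur is known to the learner. A vector *violates* a literal if the literal is false on it.

In the KWIK protocol, an adversary presents inputs from $X$. The learner must predict the change in the attribute correctly, or answer $\perp$ and be shown the change. Its sample complexity is the largest number of times it answers $\perp$.

We write $[d]=\{1,\dots,d\}$ and $\|\alpha\|=\max_i|\alpha_i|$, and we take $0^0=1$. The symbol $\log$ denotes the binary logarithm, and $\tilde O$ hides polylogarithmic factors.

## 3. Additive Representation

Consider a taxi whose engine moves it 2 cells when empty and 1 cell when occupied. The road carries it a further 8 cells in a fast lane and 4 cells elsewhere. Each influence is an ordinary list of condition–effect pairs, but the agent sees only their sum.

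**Definition 1** *A* rule *consists of a condition, which is a set of literals, and an integer effect. It* fires *on $x$ if $x$ violates none of its literals. A* model *is a list of rules. If $c$ is its vector of effects and $u(x)$ is the 0/1 vector of rules that fire on $x$, the attribute changes by $f(x)=\langle c,u(x)\rangle$.*

We study models under two assumptions.

**Assumption A (completeness)** *The rules can be partitioned into groups so that, on every $x\in X$, exactly one rule of each group fires. The learner is not told the groups.*

**Assumption B ($L$-independence)** *No nonzero integer vector $\alpha$ with $\|\alpha\|\le L$ satisfies $\langle\alpha,c\rangle=0$.*

Here $L$ is a positive integer. Assumption B says that sums of effects, each used at most $L$ times, are all different. The taxi model is complete and 1-independent, but not 2-independent.

Assumption A takes the place of not counting failures. Without it, a lower bound is immediate. A rule with a long secret condition can be added to any model, and the other rules then mask its failures to fire.

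**Definition 2** *$K(n,k,L)$ is the optimal sample complexity for complete, $L$-independent models with at most $k$ rules, in the worst case over $X\subseteq\{0,1\}^n$.*

Two upper bounds follow from earlier work. With $r$ groups there are at most $(k/r)^r$ possible totals, each produced under a single conjunction, so *DOORMAX* applied to totals gives $O(n(k/r)^r)$. With at most $M$ literals per condition, $f$ is a polynomial of degree at most $M$, so learning it as a linear function of monomials gives $\sum_{j\le M}\binom nj$. Both bounds are exponential in general.

## 4. Hiding a Lock in a Complete Model

A *lock family* on $X$ consists of a model $f_0$ and, for each $x\in X$, a model $f_x$ whose output differs from that of $f_0$ at $x$ and nowhere else.

**Lemma 1** *Suppose a possibly randomized learner makes a wrong prediction with probability at most $\delta$ on each model of a lock family. When each element of $X$ is presented once under $f_0$, the learner answers $\perp$ at least $(1-2\delta)|X|$ times in expectation.*

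**Proof:** Up to and including the answer to $x$, the run has the same distribution under $f_0$ and $f_x$. Any prediction at $x$ is wrong under one of them. The learner therefore predicts at $x$ with probability at most $2\delta$. □

The usual lock gives the same effect to every wrong combination, which Assumption B forbids. We must instead express the same function through different effects on different parts of the input space, without creating a small relation among them.

### 4.1. Separating Feature Maps

Inputs will be indexed by *addresses* $z\in[d]^\ell$, where $d\ge2$ and $\ell\ge1$. A *feature map* is a function $\Phi:[d]^\ell\to\{0,1\}^N$ whose coordinates are partitioned into groups, with exactly one 1 in each group at every address. For a prefix $\pi$, let $V_\pi\subseteq\mathbb Q^N$ be the span of the vectors $\Phi(z)$ such that $z$ extends $\pi$.

**Definition 3** *A feature map is* $L$-separating *if the following holds for every prefix $\pi$ of length less than $\ell$. Whenever integer vectors $\alpha_b\in V_{\pi b}$, $b\in[d]$, sum to zero, each $\alpha_b$ with $\|\alpha_b\|\le L$ is zero.*

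If sibling subspaces were always linearly independent, we would need $N\ge d^\ell$. Definition 3 asks for independence only among small integer vectors, which will be far cheaper.

**Lemma 2** *An $L$-separating map with $N$ features yields a lock family on $d^\ell$ inputs with $N+d\ell$ terms. Every model in the family has these properties:*

- *It is complete and $L$-independent, and has at most $k=d\ell N$ rules.*
- *Its conditions have at most $\ell+1$ literals, and none is a subset of another.*
- *Its output is never zero, and its effects have $O(k\log(kL))$ bits.*

**Proof:** The terms are the features and the $d\ell$ statements "$z_e=b$". The model $f_0$ has one rule for each feature $i\in[N]$, with condition $\Phi_i$ and effect $c_i=(d\ell L+1)^i$. It is complete and has positive output. It is $d\ell L$-independent, because the first nonzero coefficient of any relation must be divisible by $d\ell L+1$.

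Fix a target address $z$. Partition the addresses into *cells*, described by the prefixes $z_1\cdots z_{e-1}b$ with $e\in[\ell]$ and $b\ne z_e$, together with $z$ itself. There are at most $d\ell$ cells.

The model $f_z$ has a rule for each cell $\pi$ and feature $i$. Its condition requires the prefix $\pi$ and the feature $\Phi_i$. Its effect is $c_i+g_{\pi,i}$, where the integer vectors $g_\pi$ satisfy
$$g_\pi\in V_\pi^\perp\quad\text{for }\pi\ne z,$$
and $g_z$ is unrestricted. Each group of features gives a group of rules, so the model is complete. Distinct rules have different feature terms or incomparable prefixes, so no condition contains another. By orthogonality, $f_z$ agrees with $f_0$ away from $z$.

It remains to choose $g=(g_\pi)$ so that the following affine functions of $g$ are nonzero:

1. $\langle g_z,\Phi(z)\rangle$ and $\langle c+g_z,\Phi(z)\rangle$;
2. $\sum_\pi\langle\alpha_\pi,c+g_\pi\rangle$, for every nonzero integer vector $\alpha=(\alpha_\pi)$ with $\|\alpha\|\le L$.

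The functions in item 1 are not identically zero, since $\Phi(z)\ne0$. Suppose a function in item 2 is identically zero on the allowed subspace. Its linear part gives $\alpha_z=0$ and $\alpha_\pi\in V_\pi$ for every other cell. Its constant part gives $\langle\sum_\pi\alpha_\pi,c\rangle=0$. Since $c$ is $d\ell L$-independent, $\sum_\pi\alpha_\pi=0$.

Take a shortest cell $\sigma b$ with $\alpha_{\sigma b}\ne0$. Every other cell with a nonzero vector extends $\sigma b'$ for some $b'\ne b$. Adding those vectors separately for each $b'$ gives integer vectors in the spaces $V_{\sigma b'}$ whose sum is $-\alpha_{\sigma b}$. This contradicts Definition 3.

We therefore have at most $E=(2L+1)^k+1$ affine functions, none identically zero. By Cramer's rule, the allowed subspace has a basis of integer vectors with entries at most $N!$ in absolute value. Combine these vectors with independent uniform coefficients from $\{0,\dots,E\}$. Each function vanishes with probability at most $1/(E+1)$, so some choice makes all of them nonzero. That choice also satisfies the bound on bit length. □

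### 4.2. An Example with Distinct Subset Sums

For $L=1$ there is a small explicit example. Take $\ell\ge2$ objects, each in one of two locations, and let $z\in[2]^\ell$ list their locations. Each pair of objects contributes two groups of features. The first is the $2\times2$ table of indicators of their joint location. The second consists of $on(o_i,o_j)$, which says that they share a location, and its negation. Thus $N=3\ell(\ell-1)$.

To verify Definition 3, let $\alpha\in V_{\pi1}\cap V_{\pi2}$ be an integer vector with $\|\alpha\|\le1$, and let $e=|\pi|+1$. Every table of $\alpha$ involving object $e$ is supported both on $z_e=1$ and on $z_e=2$, so it is zero.

Tables that share an object have the same marginal for that object, since this holds for every $\Phi(z)$. Hence all tables of $\alpha$ have zero row and column sums. Each has the form $\left(\begin{smallmatrix}a&-a\\-a&a\end{smallmatrix}\right)$, and its $on$ coordinate equals $2a$. As $a$ is an integer and $|2a|\le1$, we get $\alpha=0$.

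Lemmas 1 and 2 now give
$$K(3\ell^2,\,6\ell^3,\,1)\ge2^\ell .$$

### 4.3. A Construction for Large $L$

We next build a map whose size is polynomial in $d$, $\ell$ and $L$. Addresses will be integers, and features will describe their residues modulo many small primes.

**Parameters.** For a large absolute constant $C$, set
$$s=4L^2,\quad m=\ell s+1,\quad J=dm,\quad \nu=\lceil C\ell J\log(\ell J)\rceil,\quad D=\nu\ell J.$$
Choose a prime $q$ with $2^{\nu-1}<q\le2^\nu$. Let $\mathcal P$ consist of the $D$ smallest primes greater than $L$, and let $p_*$ be the largest of them. Since $L\le D$, Chebyshev's estimate gives $p_*=O(D\log D)$. Also $\log D=O(\log C+\log(\ell J))$, so a sufficiently large $C$ ensures
$$q\ge d\,D^{(\ell+2)J}\qquad\text{and}\qquad q>5L(Dp_*)^2. \tag{1}$$
In particular, $q\notin\mathcal P$.

The product of $\mathcal P$ is at least $2^D\ge q^{\ell J}$. Let $\mathcal P_0$ be the shortest initial segment of $\mathcal P$ whose product is at least $q^{\ell s}$. That product is at most $p_*q^{\ell s}$.

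**Features.** For an integer $w$, each $p\in\mathcal P$ contributes the following groups to $\Phi(w)$:

- A *table* of $p$ features, in which feature $(p,r)$ indicates $w\equiv r\pmod p$.
- For each row $i$ of a Hadamard matrix $H$ of order $2^{\lceil\log p\rceil}$, two features indicating whether $H_{i,\,w\bmod p}$ is $+1$ or $-1$. Columns are numbered from zero.

The total number of features is
$$N\le5Dp_*=\tilde O(\ell^4J^4)=\tilde O(d^4\ell^8L^8).$$

**Carries.** Let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_0$, with product $Q$. For an integer $y\in[0,Q)$ and $p\in\mathcal Q$, let $y^{(p)}\in[0,Q)$ be congruent to $y$ modulo $p$ and to $0$ modulo $Q/p$. Then
$$\sum_{p\in\mathcal Q}y^{(p)}=y+\kappa Q\quad\text{for some }\kappa\in\{0,\dots,D-1\}.$$
We call $\kappa$ the *$\mathcal Q$-carry* of $y$.

**Lemma 3** *Let $S$ be a set of integers, and let $F:S\to\{0,\dots,Q-1\}$ have constant $\mathcal Q$-carry. Suppose that for each $p\in\mathcal Q$ there is an integer-valued function $F_p$ with $F(w)\equiv F_p(w\bmod p)\pmod p$ on $S$. Then there is an integer vector $\rho$ with $\|\rho\|\le DQ$ and*
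$$F(w)=\langle\rho,\Phi(w)\rangle\quad\text{for all }w\in S.$$
*Modulo any $p\in\mathcal Q$, this vector equals $F_p(r)$ at each coordinate $(p,r)$ and zero at all other coordinates.*

**Proof:** At coordinate $(p,r)$, for $p\in\mathcal Q$, put the number in $[0,Q)$ congruent to $F_p(r)$ modulo $p$ and to $0$ modulo $Q/p$. Put zero elsewhere. The inner product with $\Phi(w)$ is then $F(w)+\kappa Q$. Subtract $\kappa Q$ from every entry of one table. □

**Addresses.** For $0\le w<q^\ell$ and $0\le e\le\ell$, write $w_e=\lfloor w/q^e\rfloor$. The *color* of $w$ lists

- the $\mathcal P$-carries of $w_e^{\,j}$, for $0\le e\le\ell$ and $0\le j<J$;
- the $\mathcal P_0$-carries of $w^t$, for $0\le t<s$.

These powers are smaller than the respective products of primes, so the carries are defined. There are at most $D^{(\ell+2)J}$ colors.

The residue classes modulo $1,q,\dots,q^\ell$ form a $q$-ary tree whose leaves are the integers in $[0,q^\ell)$. Working upward, give each internal node a color shared by at least $d$ of its children, which is possible by (1). Then, working downward from the root, keep $d$ such children of each kept node. The result is a complete $d$-ary tree of depth $\ell$ whose leaves all have the same color. We identify these leaves with $[d]^\ell$ and restrict $\Phi$ to them.

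## 5. Analysis

We first prove that this map is separating, which gives the lower bound. We then show that a larger value of $L$ makes learning easy.

**Theorem 1** *For all $d\ge2$, $\ell\ge1$ and $L\ge1$, there is a lock family on $d^\ell$ inputs with $\tilde O(d^5\ell^9L^8)$ terms and rules per model. Its models have all the properties listed in Lemma 2.*

**Proof:** By Lemma 2, it suffices to show that the map of Section 4.3 is $L$-separating.

Fix a node $\pi$ at depth $e<\ell$. On its leaves, $w=a+q^ew_e$ for a fixed integer $a$. Its children correspond to distinct digits $\beta_1,\dots,\beta_d\in\{0,\dots,q-1\}$, and on child $b$ we have $w_e=\beta_b+qw_{e+1}$.

Let integer vectors $\alpha_b\in V_{\pi b}$ sum to zero. After relabeling the children, suppose $\|\alpha_1\|\le L$. We must show that $\alpha_1=0$.

Write $\alpha_b=\sum_w\mu_b(w)\Phi(w)$, with rational weights on the leaves below $\pi b$, and set $\mu_b[F]=\sum_w\mu_b(w)F(w)$. If $F=\langle\rho,\Phi\rangle$ on those leaves, then $\mu_b[F]=\langle\rho,\alpha_b\rangle$.

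*Step 1: identities for moments.* On the leaves below $\pi$, the residue of $w_e$ modulo $p\in\mathcal P$ is determined by that of $w$, because $q$ is invertible modulo $p$. All carries are constant, so Lemma 3 applies to $w_e^{\,j}$ for every $j<J$. Since the $\alpha_b$ sum to zero,
$$\sum_b\mu_b[G(w_e)]=0\quad\text{for every }G\in\mathbb Q[Y]\text{ of degree less than }J. \tag{2}$$
In the same way, Lemma 3 applies to $w_{e+1}^{\,j}$ below each child. Thus $\mu_b[w_{e+1}^{\,j}]$ is an integer, and
$$\mu_b[(w_e-\beta_b)^j]\in q^j\mathbb Z\quad\text{for }0\le j<J. \tag{3}$$

*Step 2: low moments are small.* Fix $0\le t<s$. Lemma 3, applied to $w^t$ with $\mathcal P_0$, shows that $\mu_1[w^t]$ is an integer. By (1), it satisfies
$$|\mu_1[w^t]|\le NL\cdot Dp_*q^{\ell s}<q^m. \tag{4}$$

*Step 3: low moments vanish.* Let $\mathbb Z_{(q)}$ be the ring of rationals whose denominators are prime to $q$. The differences between the digits $\beta_b$ are units in this ring. The monic polynomials $(Y-\beta_b)^m$ therefore generate pairwise comaximal ideals of $\mathbb Z_{(q)}[Y]$. The Chinese remainder theorem gives $G\in\mathbb Z_{(q)}[Y]$, of degree less than $dm=J$, such that
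$$G\equiv(a+q^eY)^t \pmod{(Y-\beta_1)^m},\qquad G\equiv0\pmod{(Y-\beta_b)^m}\quad(b\ne1).$$

For $b\ne1$, expand $G$ in powers of $Y-\beta_b$. The coefficients lie in $\mathbb Z_{(q)}$, and only exponents from $m$ to $J-1$ occur. By (3), $\mu_b[G(w_e)]\in q^m\mathbb Z_{(q)}$. Expanding $G-(a+q^eY)^t$ in powers of $Y-\beta_1$ similarly gives
$$\mu_1[G(w_e)]-\mu_1[w^t]\in q^m\mathbb Z_{(q)}.$$
By (2), the integer $\mu_1[w^t]$ is divisible by $q^m$. By (4), it is zero.

*Step 4: the tables vanish.* Apply Lemma 3 to $w^t$ again, now with all of $\mathcal P$. Its last assertion gives, for every $p\in\mathcal P$,
$$\sum_{r=0}^{p-1}\alpha_1(p,r)\,r^t\equiv0\pmod p\qquad(0\le t<s). \tag{5}$$

Because $\alpha_1$ is a linear combination of feature vectors, $\sum_rH_{i,r}\,\alpha_1(p,r)$ is the difference between its two coordinates for row $i$. This difference is at most $2L$ in absolute value. Averaging its square over the rows, and using the orthogonality of the columns of $H$, gives
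$$\sum_r\alpha_1(p,r)^2\le4L^2=s.$$
The table thus has at most $s$ nonzero entries. Restricted to them, (5) is a Vandermonde system of full column rank over $\mathbb F_p$, so every entry is divisible by $p$. Since $p>L$, every entry is zero. The Hadamard coordinates are sums of table entries, so $\alpha_1=0$. □

**Corollary 1** *Fix $0<\varepsilon<1/8$. For all sufficiently large $k$, all $n\ge k$ and all $L\le k^{1/8-\varepsilon}$,*
$$K(n,k,L)\ge2^{k^{\varepsilon/2}}.$$
*If conditions are also limited to $M$ literals, where $2\le M\le k^{\varepsilon/2}$, the sample complexity is still at least $k^{\varepsilon M/5}$.*

**Proof:** Take $d=\lfloor k^{\varepsilon/2}\rfloor$ and $\ell\le d$. Then $d^5\ell^9L^8\le k^{1-\varepsilon}$, so for large $k$ Theorem 1 uses at most $k$ terms and rules. Pad with unused terms and apply Lemma 1. The choice $\ell=d$ gives the first claim, and $\ell=M-1$ gives the second. □

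For $n=k$ and this range of parameters, the generic bound $n^{O(M)}$ is therefore optimal up to the constant in its exponent.

For the upper bound, we use the learner that predicts whenever all consistent models agree.

**Algorithm 1** Learning a complete, $L$-independent model

```
1: V ← all complete, L-independent models on X with at most k rules
2: for each input x do
3:     if all models in V have the same output at x then
4:         predict that output
5:     else
6:         answer ⊥ and observe y
7:         remove from V every model whose output at x is not y
8:     end if
9: end for
```

**Theorem 2** *Let $n\ge1$, and let $R$ and $B$ be positive integers such that*
$$(R+1)^B>2(BR+1)^k\qquad\text{and}\qquad L\ge3R^2\sqrt{B\ln(4Bk)}.$$
*On every complete, $L$-independent model with at most $k$ rules, Algorithm 1 never errs and answers $\perp$ at most $2n(B-1)$ times.*

**Proof:** The true model is never removed, so all predictions are correct.

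Number the rounds in which the answer is $\perp$. In round $i$, let $x_i$ be the input, $y_i$ the true output, and $u_i$ the true firing vector. Choose a *rival* model that agrees with $y_j$ for all $j<i$ but not with $y_i$. Let $c^i$ be its effect vector and $u^i_j$ its firing vector on $x_j$.

Call a literal $\lambda$ *covered* in round $i$ if there is an integer combination $v=\sum_j\eta_ju^i_j$, over earlier rounds whose inputs violate $\lambda$, such that $a=\sum_j\eta_j$ and $v$ satisfy
$$1\le|a|\le R,\qquad \|v\|\le\frac{L}{2R},\qquad \langle c^i,v\rangle=ay_i .$$

*Each $x_i$ violates a literal that is not covered in round $i$.* Suppose instead that every violated literal $\lambda$ is covered, by $v_\lambda$ and $a_\lambda$. For any two such literals, the integer vector $a_{\lambda'}v_\lambda-a_\lambda v_{\lambda'}$ has norm at most $L$ and is orthogonal to $c^i$. It is zero by Assumption B. Hence all the vectors $v_\lambda/a_\lambda$ equal one vector $\bar v$, and $\langle c^i,\bar v\rangle=y_i$.

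A rival rule that does not fire on $x_i$ contains a violated literal $\lambda$. It fires on none of the inputs used in $v_\lambda$, so its coordinate in $\bar v$ is zero. By Assumption A, the coordinates of $\bar v$ sum to 1 in each of the rival's groups. Therefore $\bar v=u^i_i$, and the rival outputs $y_i$ on $x_i$. This is a contradiction.

Charge each round to a violated literal that is not covered in that round.

*No literal is charged $B$ times.* Suppose $\lambda$ is, and renumber $B$ of its rounds as $1,\dots,B$, in order. Draw $\xi$ uniformly from $\{0,\dots,R\}^B$, and put $\theta=R\sqrt{B\ln(4Bk)/2}$.

Each coordinate of $\sum_{j<i}\xi_ju^i_j$ is a sum of at most $B$ independent variables in $[0,R]$. By Hoeffding's (1963) inequality, it differs from its mean by more than $\theta$ with probability at most
$$2\exp\!\left(-\frac{2\theta^2}{BR^2}\right)=\frac1{2Bk}.$$
There are at most $Bk$ such coordinates over all $i$. So at least half of the vectors $\xi$ keep every one of them within $\theta$ of its mean.

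The sum $\sum_j\xi_ju_j$ takes at most $(BR+1)^k$ values. By the first hypothesis, two of these vectors $\xi$ give the same value. Their difference $\eta\ne0$ satisfies $\sum_j\eta_ju_j=0$. Summing over one group of the true model gives $\sum_j\eta_j=0$. Taking the inner product with the true effects gives $\sum_j\eta_jy_j=0$.

Let $i$ be the last index with $\eta_i\ne0$, and set $v=\sum_{j<i}\eta_ju^i_j$. Its coefficients sum to $a=-\eta_i$, so $1\le|a|\le R$. By the second hypothesis, $\|v\|\le2\theta\le L/(2R)$. Finally,
$$\langle c^i,v\rangle=\sum_{j<i}\eta_jy_j=ay_i.$$
Thus $\lambda$ is covered in round $i$, a contradiction. There are $2n$ literals, and the bound follows. □

The proof applies Assumption B only to relations whose coefficients sum to zero within each group. Theorem 2 therefore also holds for the larger class in which only those relations are forbidden. That class allows a rule with effect zero in each group.

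**Corollary 2** *Fix $0<\varepsilon\le1$. For all sufficiently large $k$, all $n\ge1$ and all $L\ge k^{1/2+\varepsilon}$,*
$$(k-1)(n-\lceil\log k\rceil)\le K(n,k,L)\le18nk/\varepsilon .$$

**Proof:** For the upper bound, take $R=\lceil k^{\varepsilon/3}\rceil$ and $B=\lceil9k/\varepsilon\rceil$. For large $k$ we have $(R+1)^B\ge k^{3k}$, $BR+1\le k^2$, and $3R^2\sqrt{B\ln(4Bk)}\le k^{1/2+\varepsilon}$. Theorem 2 applies.

For the lower bound, assume $n>\lceil\log k\rceil$. Let input $(a,j)$ encode $a\in[k-1]$ in the first $\lceil\log k\rceil$ terms and make only the $j$th of the remaining terms true. The model $f_0$ has one rule for each $a$, with effect $(L+1)^a$. The model $f_{(a,j)}$ splits rule $a$ on term $j$ and uses effect $(L+1)^k$ when that term is true. These complete, $L$-independent models form a lock family, and Lemma 1 applies. □

## 6. Exploration

The lower bound also holds for agents that do not use a KWIK learner.

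**Theorem 3** *Each lock family of Theorem 1 gives a family of deterministic episodic OO-MDPs with a fixed start state, horizon $\ell+1$, $d\ell+1$ actions and known rewards. Only one action has unknown dynamics, and it never fails. For every agent, there is an instance with optimal return 1 on which, with probability at least $1/2$, the agent earns nothing in its first $\lfloor d^\ell/2\rfloor$ episodes.*

**Proof:** There are $\ell$ objects with attributes $z_1,\dots,z_\ell\in[d]$, initially 1, and one object with an attribute $v$, initially 0. The terms are those of Lemma 2. For each $e$ and $b$, a known action sets $z_e$ to $b$. The remaining action, *Go*, adds $f(z)$ to $v$ and ends the episode. The return is 1 if the episode ends through *Go* with $v\ne f_0(z)$, and 0 otherwise.

If $f=f_{z^*}$, the agent earns 1 exactly when it performs *Go* at $z^*$. Until it does, its experience is distributed as under $f_0$. Under $f_0$, it performs *Go* at no more than $d^\ell/2$ addresses in the stated number of episodes. Some $z^*$ is therefore tried with probability at most $1/2$. □

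Conversely, consider any deterministic finite-horizon task with finitely many actions, whose only unknown part is a model covered by Corollary 2. At the start of an episode, the agent checks whether known transitions lead, within the horizon, to a transition on which Algorithm 1 answers $\perp$. If so, it takes that transition. Otherwise every reachable transition is known, and it plans optimally. At most $18nk/\varepsilon$ of its episodes are suboptimal.

## 7. Conclusions and Future Work

The guarantee of *DOORMAX* rests on the observed change identifying its cause. For additive effects, that property alone is insufficient, even in complete models. Polynomial sample complexity requires independence of polynomial order: $k^{1/8-\varepsilon}$ is too little, while $k^{1/2+\varepsilon}$ restores a bound of order $nk$.

We have not determined the sample complexity between these two exponents. Two computational questions also remain. The terms in Section 4.3 come from a pigeonhole argument, and, unlike those in Section 4.2, we have not shown that they can be computed efficiently from the address. We also do not know whether the bound of Corollary 2 can be attained in polynomial time.
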